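# A SHORT PROOF THAT THE MAXIMUM PRINCIPLE IS SUFFICIENT FOR STEADY NAVIER-STOKES FLOWS WITH SMALL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider relaxed velocity-tracking control of the stationary Navier-Stokes system in a bounded $C^2$-domain of dimension $n=2$ or $3$. The distributed force is independent of the velocity and has a square-integrable majorant. Málek and Roubíček proved that the maximum principle implies global optimality if this majorant and the desired velocity (in $L^r$, $r>n$) are small enough, depending on the viscosity. We give a shorter proof under the same hypotheses. It needs no regularity of the state beyond the energy estimate, no bootstrap, and neither differentiability nor convexity of the reduced cost. The only regularity result used is the classical $L^r$-estimate for the Stokes system, for a single exponent.

**Keywords:** Navier-Stokes equations, optimal control, relaxed controls, maximum principle, global optimality, symmetric gradient.

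## Introduction

Control problems for the Navier-Stokes system are nonconvex, so first-order conditions need not characterize their solutions. Málek and Roubíček [7, Proposition 4] showed that, for steady velocity tracking with small data, the maximum principle is nevertheless sufficient. Related results for a quadratic cost and for buoyancy-driven flows are in [12] and [11]. For second-order conditions, which give local optimality, see [15].

The proof in [7] starts from $W^{2,2}$-regularity for the nonlinear state equation. It then lifts the adjoint state $w$ from $W^{1,2}$ to $W^{2,2}$ and on to $W^{2,n+\epsilon}$, in order to bound $\nabla w$. The recent paper [5, Section 2.2] reaches such a bound on convex polytopes through the same $W^{2,2}$ stages. Next, [7] combines an increment formula with a Lipschitz estimate for the state to show that the reduced cost is Gâteaux differentiable. Its derivative is shown to be monotone, and sufficiency is deduced from convexity.

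Our aim is to prove the same theorem with only the increment formula kept from this chain. Up to a gradient, the two convective terms of the adjoint equation add up to $-2(Dw)u$, where $Dw$ is the symmetric gradient and $u$ is the state. This expression contains no derivative of $u$, and the energy estimate already places $u$ in $L^r$ for some $r>n$. Hence the adjoint equation can be solved directly in $C^1(\bar\Omega)$, as a compact perturbation of the Stokes system. The same symmetric form turns the increment formula into the expansion of a quadratic functional at its critical point, and optimality can be read off.

The ingredients have precedents. The increment formula is [7, Lemma 3]. Deducing global optimality from a Lagrangian that is convex in the state goes back to Mangasarian [8]; see [1] for a related use of the size of the adjoint state in semilinear elliptic problems. The symmetric form of the adjoint convection is familiar in computational fluid dynamics [4, 9], and a one-sided bound on the symmetric gradient of a multiplier appears in Brenier's dual formulation of the Euler equations [2]. Our contribution is the use of this form to remove the nonlinear regularity theory and the bootstrap, together with the resulting direct proof.

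Section 1 fixes the problem, and Section 2 solves the adjoint equation. Section 3 contains the main result, Proposition 1, whose proof rests only on Lemmas 1 and 2. For completeness, Proposition 2 then recovers the necessity and convexity statements of [7]. The existence theory for optimal controls in [7, Section 2] is neither used nor reproved.

## 1. CONTROL PROBLEM AND ITS RELAXATION

Throughout, $\Omega\subset\mathbb R^n$ is a bounded $C^2$-domain, $n\in\{2,3\}$, and $\mu>0$ is the viscosity. We write $(\cdot,\cdot)$ for the $L^2$-product, $\|\cdot\|_p$ for the $L^p$-norm, and
$$V:=\{v\in W^{1,2}_0(\Omega;\mathbb R^n);\ \operatorname{div}v=0\}.$$
Matrices carry the Euclidean norm in $\|\cdot\|_2$ and the operator norm in $\|\cdot\|_\infty$. The problem is
$$(\mathcal P)\qquad\begin{cases}\text{Minimize}&\displaystyle\frac12\|u-u_{\rm d}\|_2^2+\int_\Omega\hat h(x,z(x))\,{\rm d}x\\[1mm] \text{subject to}&(u\cdot\nabla)u-\mu\Delta u+\nabla p=\hat f(\cdot,z),\\ &u\in V,\quad z\in Z_{\rm ad},\end{cases}$$
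where $Z_{\rm ad}:=\{z\in L^q(\Omega;\mathbb R^m);\ z(x)\in S(x)\text{ a.e.}\}$ is nonempty and $1\le q<\infty$. The Carathéodory functions $\hat f,\hat h$ and the desired velocity $u_{\rm d}$ are always assumed to satisfy
$$|\hat f(x,s)|\le a_2(x),\qquad|\hat h(x,s)|\le a_1(x)+c|s|^q,\qquad u_{\rm d}\in L^{q_0}(\Omega;\mathbb R^n),\tag{1.1}$$
with $a_1\in L^1(\Omega)$, $a_2\in L^2(\Omega)$, $c\ge0$ and $q_0>n$. These conditions follow from [7, (1.3), (3.1), (3.2)].

Fix a finite exponent $r$ with $n<r\le q_0$, and with $r\le6$ if $n=3$. Let $k_0,k_1,\sigma$ be constants such that
$$\|v\|_2\le k_0\|\nabla v\|_2,\qquad\|v\|_4^2\le k_1\|\nabla v\|_2^2,\qquad\|v\|_r\le\sigma\|\nabla v\|_2\qquad\forall v\in V.\tag{1.2}$$

The relaxation is that of [7, 10]. Let $H$ be a linear space of Carathéodory integrands $\varphi$ with $|\varphi(x,s)|\le a(x)+c'|s|^q$ for some $a\in L^1(\Omega)$ and $c'\ge0$, normed by the infimum of $\|a\|_1+c'$. We require that $H$ contain $\hat h$ and $v\cdot\hat f$ for all $v\in L^2(\Omega;\mathbb R^n)$. Define $i:Z_{\rm ad}\to H^*$ by
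$$\langle i(z),\varphi\rangle:=\int_\Omega\varphi(x,z(x))\,{\rm d}x,$$
and let $\bar Z_{\rm ad}$ be the weak\* closure of $i(Z_{\rm ad})$. The space used in [7] meets our requirement once the integrable functions of $x$ alone are adjoined to it. This changes nothing, because every $i(z)$ acts on such functions by integration.

With $b(u,v,w):=((u\cdot\nabla)v,w)$, a pair $(\eta,u)\in\bar Z_{\rm ad}\times V$ is called *admissible* if
$$\mu(\nabla u,\nabla v)+b(u,u,v)=\langle\eta,v\cdot\hat f\rangle\qquad\forall v\in V.\tag{1.3}$$
The relaxed problem is
$$(\mathcal{RP})\qquad\text{Minimize}\quad\bar J(\eta,u):=\tfrac12\|u-u_{\rm d}\|_2^2+\langle\eta,\hat h\rangle\quad\text{over all admissible pairs.}$$

The inequality
$$|\langle\eta,v\cdot\hat f\rangle|\le\|a_2\|_2\|v\|_2\tag{1.4}$$
holds for $\eta=i(z)$, and hence on all of $\bar Z_{\rm ad}$. Recall that $b(u,v,w)=-b(u,w,v)$ on $V$, so that $b(u,v,v)=0$. Testing (1.3) by $u$ therefore shows that every admissible state lies in the ball
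$$B:=\{u\in V;\ \|\nabla u\|_2\le R\},\qquad R:=\frac{k_0}{\mu}\|a_2\|_2.\tag{1.5}$$
This is the only bound on the state that the main result needs.

## 2. ADJOINT PROBLEM

As in [7, (3.3)], an *adjoint state* for $u$ is a solution $w\in V$ of
$$\mu(\nabla w,\nabla v)-b(u,w,v)+b(v,u,w)=(u_{\rm d}-u,v)\qquad\forall v\in V.\tag{2.1}$$
Put $Dw:=\frac12(\nabla w+\nabla w^\top)$. Pointwise algebra gives $b(u,w,v)+b(v,w,u)=2((Dw)u,v)$. By the skew-symmetry of $b$, it follows that for $u,v,w\in V$
$$b(u,u,w)=-((Dw)u,u),\qquad b(v,u,w)-b(u,w,v)=-2((Dw)u,v).\tag{2.2}$$
Thus (2.1) is the case $g=u_{\rm d}-u$ of
$$\mu(\nabla w,\nabla v)-2((Dw)u,v)=(g,v)\qquad\forall v\in V.\tag{2.3}$$

We use the following classical theorem on the Stokes system; see [3] or [6, Theorem IV.6.1].

*If $\Omega$ is a bounded $C^2$-domain, $1<r<\infty$ and $g\in L^r(\Omega;\mathbb R^n)$, then the problem $-\Delta v+\nabla\pi=g$, $\operatorname{div}v=0$, $v|_{\partial\Omega}=0$ has a solution $(v,\pi)\in W^{2,r}\times W^{1,r}$. The velocity $v=:Gg$ is unique, and $\|Gg\|_{W^{2,r}}\le C(\Omega,r)\|g\|_r$.*

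Since $r>n$, the imbedding $W^{2,r}(\Omega)\subset C^1(\bar\Omega)$ is compact. Hence $G$ is a compact operator from $L^r$ into the Banach space
$$X:=V\cap C^1(\bar\Omega;\mathbb R^n),\qquad\|w\|_X:=\|\nabla w\|_\infty.$$
We denote its norm by $K$. Note that $Gg$ is the only element of $V$ with $(\nabla Gg,\nabla v)=(g,v)$ for all $v\in V$.

**Lemma 1.** *Assume*
$$\frac{k_0k_1}{\mu^2}\|a_2\|_2<1,\qquad\text{that is,}\qquad k_1R<\mu.\tag{2.4}$$
*Then, for all $u\in B$ and $g\in L^r(\Omega;\mathbb R^n)$, equation (2.3) has exactly one solution $w\in V$. It belongs to $X$, and $\|\nabla w\|_\infty\le C_1\|g\|_r$ with $C_1=C_1(\Omega,r,\mu,R)$.*

*Proof.* By Hölder's inequality we may assume $r<6$, so that $B$ is a compact subset of $L^r$. For $v=w$, the left-hand side of (2.3) equals, by (2.2),
$$\mu\|\nabla w\|_2^2+b(w,u,w)\ \ge\ (\mu-k_1R)\|\nabla w\|_2^2.\tag{2.5}$$
So (2.3) has at most one solution in $V$.

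For $u\in L^r$ and $w\in X$, put $T_uw:=2G((Dw)u)$. The operator $T_u$ is compact on $X$, depends linearly on $u$, and satisfies $\|T_u\|\le2K\|u\|_r$. For $u\in B$, an element $w\in X$ solves (2.3) exactly when
$$(\mu I-T_u)w=Gg.$$
By the uniqueness just proved, $\mu I-T_u$ is injective. By the Fredholm alternative, it is invertible. Its inverse depends continuously on $u$ in the $L^r$-norm, and $B$ is compact, so we may take
$$C_1:=\max_{u\in B}\big\|(\mu I-T_u)^{-1}G\big\|_{L^r\to X}<\infty.\qquad\blacksquare$$

## 3. MAXIMUM PRINCIPLE

For $w\in V$, define the Hamiltonian $\mathcal H_w:=w\cdot\hat f-\hat h\in H$. The *maximum principle* for an admissible pair $(\eta,u)$ with adjoint state $w$ is
$$\langle\eta,\mathcal H_w\rangle=\sup_{z\in Z_{\rm ad}}\int_\Omega\mathcal H_w(x,z(x))\,{\rm d}x.\tag{3.1}$$
Since $i(Z_{\rm ad})$ is weak\* dense in $\bar Z_{\rm ad}$, this is equivalent to
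$$\langle\eta-\tilde\eta,\mathcal H_w\rangle\ge0\qquad\forall\tilde\eta\in\bar Z_{\rm ad}.\tag{3.2}$$

**Lemma 2.** *Let $(\eta,u)$ and $(\tilde\eta,\tilde u)$ be admissible, let $w$ be an adjoint state for $u$, and put $d:=\tilde u-u$. Then*
$$\bar J(\tilde\eta,\tilde u)-\bar J(\eta,u)=\langle\eta-\tilde\eta,\mathcal H_w\rangle+\tfrac12\|d\|_2^2-((Dw)d,d).\tag{3.3}$$

*Proof.* Consider the quadratic functional
$$L(v):=\tfrac12\|v-u_{\rm d}\|_2^2+\mu(\nabla v,\nabla w)-((Dw)v,v),\qquad v\in V.$$
By (2.2) and the state equation tested by $w$, we have $\bar J(\tilde\eta,\tilde u)=L(\tilde u)-\langle\tilde\eta,\mathcal H_w\rangle$, and likewise for $(\eta,u)$. Equation (2.3) with $g=u_{\rm d}-u$ says that $L'(u)=0$. Hence $L(u+d)-L(u)$ is just the quadratic part $\frac12\|d\|_2^2-((Dw)d,d)$. ∎

We come to the main result.

**Proposition 1** (Málek and Roubíček). *Assume (2.4). Let $C_1$ be any constant such that*
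$$\|\nabla w\|_\infty\le C_1\|u-u_{\rm d}\|_r\tag{3.4}$$
*for all admissible states $u$ and their adjoint states $w$; Lemma 1 provides one. Suppose that*
$$\sigma\frac{k_0}{\mu}\|a_2\|_2+\|u_{\rm d}\|_r\le\frac1{2C_1}.\tag{3.5}$$
*Then every admissible pair $(\eta,u)$ that satisfies the maximum principle (3.1) solves $(\mathcal{RP})$.*

*Proof.* By (1.2), (1.5), (3.4) and (3.5),
$$\|\nabla w\|_\infty\le C_1(\sigma R+\|u_{\rm d}\|_r)\le\tfrac12.$$
So $((Dw)d,d)\le\frac12\|d\|_2^2$ for all $d\in V$. For every admissible $(\tilde\eta,\tilde u)$, Lemma 2 now gives
$$\bar J(\tilde\eta,\tilde u)-\bar J(\eta,u)\ge\langle\eta-\tilde\eta,\mathcal H_w\rangle,\tag{3.6}$$
and the right-hand side is nonnegative by (3.2). ∎

**Remark 1.** Condition (2.4) is [7, (3.5)]. Condition (3.5) is [7, (3.17)], with $r=n+\epsilon$ and with the imbedding constants made explicit. The two summands in [7, (3.17)] serve there as majorants of $\|u\|_r$ and $\|u_{\rm d}\|_r$. Any majorants will do, since our proof needs only $2C_1\|u-u_{\rm d}\|_r\le1$ at the pair under consideration. As every constant valid in (3.4) is allowed, the range of data in [7] is fully covered.

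**Remark 2.** If also $2K\sigma R<\mu$, then a Neumann series replaces both compactness arguments in Lemma 1 and gives
$$C_1=\frac{K}{\mu-2K\sigma R}.$$
In particular, $C_1=\mathcal O(\mu^{-1})$ as $\mu\to\infty$. Under (2.4), the maximum principle is thus sufficient whenever $2K(2\sigma R+\|u_{\rm d}\|_r)\le\mu$.

The next statement recovers [7, Proposition 3 and Lemma 4]. It played no role in the proof above.

**Proposition 2.** *Assume (2.4). Then $\bar Z_{\rm ad}$ is convex, each $\eta\in\bar Z_{\rm ad}$ has exactly one state $u(\eta)$, and every solution of $(\mathcal{RP})$ satisfies (3.1). Under the assumptions of Proposition 1, the reduced cost $\bar\Phi(\eta):=\bar J(\eta,u(\eta))$ is convex on $\bar Z_{\rm ad}$.*

*Proof.* The convexity of $\bar Z_{\rm ad}$ is standard, cf. [10]; we recall the argument. Take $z_0,z_1\in Z_{\rm ad}$, $\theta\in[0,1]$ and $\varphi_1,\dots,\varphi_N\in H$, and put $\delta_j:=\varphi_j(\cdot,z_1)-\varphi_j(\cdot,z_0)$. By Lyapunov's theorem, a nonatomic $\mathbb R^N$-valued measure has convex range [13, Theorem 5.5]. So there is a measurable set $E$ with $\int_E\delta_j\,{\rm d}x=\theta\int_\Omega\delta_j\,{\rm d}x$ for all $j$.

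Let $z\in Z_{\rm ad}$ equal $z_1$ on $E$ and $z_0$ elsewhere. Then $i(z)$ agrees with $(1-\theta)i(z_0)+\theta i(z_1)$ on each $\varphi_j$. This convex combination therefore lies in $\bar Z_{\rm ad}$, and convexity follows by passing to the closure.

By Leray's theorem, the steady Navier-Stokes system has a weak solution in $V$ for every right-hand side in $V^*$ [14, Chapter II, Theorem 1.2]. By (1.4), each $\eta$ thus has a state. For two admissible pairs, subtract the equations (1.3) and test by $d=\tilde u-u$. Since $b(\tilde u,\tilde u,d)-b(u,u,d)=b(d,u,d)$, inequality (2.5) gives
$$(\mu-k_1R)\|\nabla d\|_2^2\le\langle\tilde\eta-\eta,d\cdot\hat f\rangle.\tag{3.7}$$
In particular, the state is unique.

Let $(\eta,u)$ be optimal, with the adjoint state $w\in X$ from Lemma 1. For $\tilde\eta\in\bar Z_{\rm ad}$ and $0<\varepsilon\le1$, put $\eta_\varepsilon:=\eta+\varepsilon(\tilde\eta-\eta)$. By (3.7) and (1.4), $\|\nabla(u(\eta_\varepsilon)-u)\|_2=\mathcal O(\varepsilon)$. Lemma 2 then yields
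$$0\le\bar\Phi(\eta_\varepsilon)-\bar\Phi(\eta)=\varepsilon\langle\eta-\tilde\eta,\mathcal H_w\rangle+\mathcal O(\varepsilon^2),$$
and (3.2) follows as $\varepsilon\searrow0$.

Finally, under the assumptions of Proposition 1, inequality (3.6) holds for every $\eta\in\bar Z_{\rm ad}$, since its derivation did not use (3.1). So $\bar\Phi$ has a supporting affine function at each point and is convex. ∎

**Remark 3.** By Lemma 2, the maximum principle implies optimality whenever $Dw\le\frac12I$ a.e., even without (2.4) or uniqueness of the state. For general $\hat h$ this pointwise condition cannot be weakened, as the following example shows.

Take $m=n$, $\delta>0$, $S(x)=\{|s|\le\delta\}$ and $w:=\mu^{-1}Gu_{\rm d}$, and set
$$\hat f(x,s):=\frac{\delta s}{\max(|s|,\delta)},\qquad\hat h(x,s):=w(x)\cdot\hat f(x,s)+\delta|w(x)|+\max(|s|,\delta)^q.$$
The control $z=0$ has the state $u=0$ with adjoint state $w$. It satisfies (3.1), because $\mathcal H_w(x,\cdot)$ is constant on $S(x)$.

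If $\phi\in C_c^\infty(\Omega;\mathbb R^n)$ is solenoidal and $t>0$ is small, then $t\phi$ is the state of the control $t^2(\phi\cdot\nabla)\phi-t\mu\Delta\phi\in Z_{\rm ad}$. If $z=0$ is optimal, (3.3) therefore forces $((Dw)\phi,\phi)\le\frac12\|\phi\|_2^2$. For orthonormal vectors $e,\xi$ and $\psi\in C_c^\infty(\Omega)$, insert
$$\phi_k:=k^{-1}(e\,\partial_\xi-\xi\,\partial_e)\big(\psi\sin(k\xi\cdot x)\big)=\psi\cos(k\xi\cdot x)\,e+\mathcal O(k^{-1}).$$
Letting $k\to\infty$ gives $\int_\Omega\psi^2\big(\frac12-e\cdot(Dw)e\big)\,{\rm d}x\ge0$, that is, $Dw\le\frac12I$. Since $Dw$ is trace-free, this bounds $Dw$ in $L^\infty$. Some pointwise estimate for the linear Stokes system, used both here and in [7], is thus needed in any proof that covers general $\hat h$.
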